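# The Effect of the Random Seed on Thompson Sampling

Claude

*Autonomous unpublished manuscript*

Thompson sampling has two random inputs: the rewards, and the seed that generates its posterior samples. We ask how far apart two runs end up when they read the same reward stacks but use independent seeds, and we answer the question for two arms. For every prior and every reward model, the numbers of plays after $n$ periods differ by at most $\sqrt{n/2}$ in Bayesian expectation. For normal rewards, a flat prior and any gap $|\Delta|\le1$, they differ by $O(\min(\sqrt n,1/|\Delta|))$ in probability, uniformly in $n$ and $\Delta$, and this order is exact as it tends to infinity. So the seed changes the regret by only $O(1)$, even when the regret itself fluctuates on the scale $\sqrt n$. We also show that the singular stochastic ODE describing Thompson sampling from time zero has exactly one solution for almost every Brownian path. This turns the distributional invariance principle of Fan and Glynn into a pathwise one.

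*Key words:* Multi-armed Bandits, Algorithmic Randomness, Reward Stacks, Stochastic ODEs, Isoperimetry

## 1. Introduction

Thompson sampling (Thompson 1933) plays each arm of a bandit with the posterior probability that it is best. When the gap between the arm means is of order $1/\sqrt n$, the fraction of $n$ periods given to each arm stays random as $n\to\infty$. Fan and Glynn (2023) and Kuang and Wager (2021) describe the limit by an SDE, and also by a stochastic ODE. The ODE arises from giving each arm a stack of rewards, whose $i$th entry is returned by the $i$th play of that arm. It is driven by the Brownian limits of the stacks, and the algorithm's seed does not appear in it.

This does not show that the seed is harmless. If the prior does not shrink with $n$, the ODE is singular at time zero and scale invariant near it. The first few posterior samples change the numbers of plays by a constant factor, and such dynamics might carry that factor all the way to time $n$. For these priors, Fan and Glynn prescribe the first $\varepsilon n$ plays and take limits afterwards. We ask what happens without that device: *if Thompson sampling is rerun from the start on the same stacks with a new seed, how much does its allocation change?*

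### 1.1. Contributions

Let $D(n)$ be the absolute difference between the two runs' numbers of plays of arm 1. Theorem 1 shows that $\mathbb E[D(n)]\le\sqrt{n/2}$ in every two-armed Bayesian model. It needs no smoothness, independence or moment assumptions, and it fails for three arms.

Theorem 2, our main result, treats fixed arm means, including equal ones. For normal rewards and a flat prior, it identifies the order of $D(n)$ as $\min(\sqrt n,1/|\Delta|)$, with no logarithmic factors and no forced phase beyond one play of each arm. Theorem 3 proves uniqueness for the singular ODE among all solutions, anticipating or not. Corollary 1 deduces the pathwise invariance principle.

The main tool, Proposition 1, bounds the distance between two runs by a functional of a single run. It uses the ordering of two-armed allocations. We do not settle the case of three or more independent arms.

### 1.2. Related Work

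The revised version of Fan and Glynn (2023) obtains uniqueness in distribution for non-anticipative solutions of stochastic ODEs from uniqueness for the corresponding SDEs. Kuang and Wager (2021) study asymptotically flat priors and show, in one-armed problems, that the sampling probabilities swing widely near time zero. For tied arms, Kalvit and Zeevi (2021) exhibit random limiting allocations, and Han (2026) identifies the limit law for any number of arms. These results concern the law of one run. They do not determine how much of its randomness comes from the seed.

The closest result is the fixed-gap central limit theorem of Fan and Glynn (2022), for a normal prior. It attributes the $\sqrt{\log n}$ fluctuations of the regret to the rewards of the inferior arm. Theorem 2 reduces the seed's share to $O(1)$, uniformly in the gap. Meng et al. (2026) use shared stacks to compare different algorithms. Work on replicability (Esfandiari et al. 2022) asks the opposite of our question, fixing the seed and resampling the rewards.

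We borrow several ideas. Recursions like (2) are familiar for random walks in iid space-time environments; see Barraquand and Corwin (2017). The induction in Proposition 1 follows the pattern of Bobkov (1997). The tilt in Lemma 3 is in the spirit of Derrida et al. (2009). The proxy probability in Appendix A is a version of one in Fan and Glynn (2022).

### 1.3. Notation

For $r=(r_1,r_2)$, write $|r|=r_1+r_2$, $\underline r=\min(r_1,r_2)$ and $h(r)=r_1r_2/|r|$. For positive $r$, we have $\underline r/2\le h(r)\le\underline r$. Points of $\mathbb Z^2$ are called sites, and $e_1,e_2$ are the unit vectors. The standard normal density and CDF are $\phi$ and $\Phi$, and $\lambda=\phi/\Phi$. Recall that $-1\le\lambda'\le0$. The constants $c,C>0$ may change from line to line and never depend on $n$ or $\Delta$.

## 2. Seed Effects in Two-armed Bandits

### 2.1. Two Runs on the Same Stacks

Arm $k$ has a stack $X_k(1),X_k(2),\dots$. Let $\mathcal S$ be generated by both stacks, and let $\mathcal F_r=\sigma(X_k(i):i\le r_k,\ k=1,2)$. A sampling rule assigns to each site $\mathcal F_r$-measurable probabilities $p_1(r)$ and $p_2(r)=1-p_1(r)$. We assume that $p_k(r)=0$ implies $p_k(r+e_k)=0$.

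A run starts from a site $o$ at time $t_0=|o|$ and moves by $N(t+1)=N(t)+e_{k_t}$, where $k_t=1$ exactly when $U_t\le p_1(N(t))$. The seed $(U_t)$ consists of iid uniform variables, independent of everything else. Let $\mathcal H_t$ be generated by the plays and rewards through time $t$. Let $N'$ be a run on the same stacks with an independent seed, and put $D(t)=|N_1(t)-N_1'(t)|$.

Write $v(r)=p_1(r)p_2(r)$ and $v_t=v(N(t))$, and define
$$\rho_t=\frac{p_{k_t}(N(t+1))}{p_{k_t}(N(t))},\qquad J_{s,t}=\prod_{i=s}^{t-1}\rho_i,\qquad V_{s,t}=\Big(\sum_{i=s}^t v_iJ_{i,t}^2\Big)^{1/2},\qquad V_t=V_{t_0,t}.\tag{1}$$
Informally, the seed injects variance $v_i$ at time $i$, and $J_{i,t}$ measures how much that perturbation has grown by time $t$.

### 2.2. Derivation of a Single-run Bound

For $|r|\ge t_0$, define
$$Q(r)=\mathbb P(N(|r|)=r\mid\mathcal S),\qquad F(r)=\mathbb P(N_1(|r|+1)>r_1\mid\mathcal S),\qquad H=F(1-F).$$
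Call $r$ *split* if exactly one of $N_1(|r|+1)$ and $N_1'(|r|+1)$ exceeds $r_1$. Given $\mathcal S$, this has probability $2H(r)$. There are exactly $D(t+1)$ split sites with $|r|=t$, and they lie between $N(t)$ and $N'(t)$, endpoints included.

We have $H(o)=v(o)$, and $H(r)=0$ unless $r\ge o$ coordinatewise. For $r\ge o$ with $r\ne o$, conditioning on the last step gives
$$Q(r)=F(r-e_1)-F(r-e_2),\qquad F(r)=\sum_kp_k(r)F(r-e_k).\tag{2}$$
It follows that
$$H(r)=\bar H(r)+v(r)Q(r)^2,\qquad\text{where }\bar H(r)=\sum_kp_k(r)H(r-e_k).\tag{3}$$

**Proposition 1.** *For every sampling rule, every $r\ge o$ with $|r|=t$, and $t_0\le s\le t$,*
$$\sqrt2\,H(r)\le\mathbb E[V_t;\,N(t)=r\mid\mathcal S],\tag{4}$$
$$H(r)=\mathbb E\Big[\sum_{i=t_0}^tv_iQ(N(i))J_{i,t};\,N(t)=r\Bigm|\mathcal S\Big],\tag{5}$$
$$\mathbb E\big[J_{s,t}/Q(N(s));\,N(t)=r\mid\mathcal S\big]\le1.\tag{6}$$

*Proof of Proposition 1.* If $\Psi\ge0$ is a function of the stacks and of the run through time $t-1$, the definition of $\rho$ gives
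$$\mathbb E[\rho_{t-1}\Psi;\,N(t)=r\mid\mathcal S]=\sum_kp_k(r)\,\mathbb E[\Psi;\,N(t-1)=r-e_k\mid\mathcal S].\tag{7}$$
Induction on $t$ yields (5) from (3) and (7). It also yields (6), which is clear for $t=s$.

For $t=t_0$, (4) reads $\sqrt2\,v\le\sqrt v$, which holds because $v\le1/4$. For larger $t$, we have $V_t^2=\rho_{t-1}^2V_{t-1}^2+v_t$. By Minkowski's inequality, (7) and the induction hypothesis, the right side of (4) is at least $(2\bar H(r)^2+v(r)Q(r)^2)^{1/2}$. Since $H,\bar H\le1/4$, (3) gives
$$2H^2-2\bar H^2=2(H+\bar H)\,vQ^2\le vQ^2,$$
which completes the induction. □

## 3. Seed Effects under General Priors

Let $E$ be the event that arm 1 is best. We allow any joint law of $E$ and the stacks. Thompson sampling is the rule $p_1(r)=\mathbb P(E\mid\mathcal F_r)$ with $o=(0,0)$. It satisfies the assumption of Section 2.1 almost surely, because each $p_k$ is a non-negative martingale.

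**Theorem 1.** *For every such model and every $n$,*
$$\mathbb E[D(n)]\le\sqrt{2n\,\mathbb P(E)(1-\mathbb P(E))}\le\sqrt{n/2}.$$

*Proof of Theorem 1.* Summing (4) over $|r|=n-1$ gives $\mathbb E[D(n)]\le\sqrt2\,\mathbb E[V_{n-1}]$. The event that the run follows a given path to $r$ and then plays a given arm depends only on $\mathcal F_r$ and the seed. So Lemma 1 below applies with the filtration $\mathcal H_t$. Taking $\sigma=0$ and $T=n-1$ gives $\mathbb E[V_{n-1}]\le\sqrt{nv_0}$. □

**Lemma 1.** *Suppose that $N(t)$ and $p_1(N(t))$ are adapted to $\mathcal G_t$, and that $\mathbb E[p_1(N(t+1))\mid\mathcal G_t,k_t]=p_1(N(t))$. Let $\sigma$ be a stopping time and let $T\ge\sigma$ be $\mathcal G_\sigma$-measurable. Then*
$$\Lambda_t=\big(V_{\sigma,t}^2+(T-t)v_t\big)^{1/2},\qquad\sigma\le t\le T,$$
*is a supermartingale.*

*Proof of Lemma 1.* Condition on $\mathcal G_t$ and $k_t=k$, and put $x_0=p_k(N(t))$ and $x=p_k(N(t+1))$. Then $\Lambda_{t+1}=g(x)$ and $\Lambda_t=g(x_0)$, where
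$$g(x)^2=x\,\big[V_{\sigma,t}^2\,x/x_0^2+(T-t)(1-x)\big].$$
As the geometric mean of two non-negative affine functions, $g$ is concave on $[0,1]$. Apply Jensen's inequality. □

**Remark 1.** If the rewards carry no information about $E$, the runs are independent sequences of coin tosses. The first bound in Theorem 1 is then attained asymptotically up to the factor $\sqrt{2/\pi}$.

**Remark 2.** No such bound holds for three arms. Let $\theta$ be uniform on $\{1,2\}$. Arm $\theta$ pays Bernoulli$(n^{-3})$ rewards and arm $3-\theta$ pays zero. Arm 3 pays the constant $\pm\theta$, with an independent sign that is positive with probability $1/n$. With probability tending to one, the sign is negative and the first $n$ entries of stacks 1 and 2 vanish. A run then plays arm 3 with probability $1/n$ per period. Before that play, it chooses each other arm with probability $1/2+O(1/n)$, and afterwards it plays only arm $\theta$. Hence $D(n)/n\Rightarrow|T\wedge1-T'\wedge1|/2$, for independent standard exponentials $T,T'$.

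## 4. Seed Effects under Fixed Arm Means

A smooth prior gives mass of order $n^{-1/2}$ to gaps of order $n^{-1/2}$. So Theorem 1 still allows $D(n)$ to be of order $n$ throughout the diffusion regime. We now rule this out.

Let the rewards of arm $k$ be iid $N(\mu_k,1)$, independently across arms, and put $\Delta=\mu_1-\mu_2$. The algorithm plays each arm once, so that $o=(1,1)$, and then uses a flat prior. With $\widehat\mu_k(i)$ the mean of the first $i$ rewards,
$$p_k(r)=\Phi(z_k(r)),\qquad z_1(r)=-z_2(r)=z(r)=\sqrt{h(r)}\,\big(\widehat\mu_1(r_1)-\widehat\mu_2(r_2)\big).\tag{8}$$
Put $m=\min(n,\Delta^{-2})$.

**Theorem 2.** *For every $\delta>0$ there is $C<\infty$ such that, for all $n\ge2$ and $|\Delta|\le1$:*

*(i) $\mathbb P(D(n)>C\sqrt m)\le\delta$;*

*(ii) $\mathbb P(D(n)<\sqrt m/C)\le\delta$, provided that $m\ge C$.*

*In particular, the pseudo-regrets of the two runs differ by $|\Delta|D(n)\le C$ with probability at least $1-\delta$.*

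By symmetry we take $\Delta\ge0$. The theorem follows from an estimate for a single run.

**Proposition 2.** *For every $\delta>0$ there is $C$ such that the following hold for $n\ge C$ and $0\le\Delta\le1$.*

*(a) There is an $\mathcal S$-measurable, possibly empty, set $\mathcal T$ of consecutive sites on the line $|r|=n$ with*
$$\mathbb P(N(n)\in\mathcal T)\ge1-\delta,\qquad\mathbb E[V_n;\,N(n)\in\mathcal T]\le C\sqrt m.$$

*(b) With probability at least $1-\delta$, we have $v_s\ge m/(Cn)$ and $J_{s,n}\ge1/C$ for all $n/2\le s\le n$.*

*Proof of Theorem 2.* Bounded $n$ is trivial. By (4) and (a),
$$\mathbb E\sum_{r\in\mathcal T}H(r)\le C\sqrt m.\tag{9}$$
If $N(n)$ and $N'(n)$ are both in $\mathcal T$, so is every split site with $|r|=n$. Since $D(n)\le D(n+1)+1$, Markov's inequality gives (i).

For (ii), put
$$\Sigma_1=\sum_{s\le n}v_sQ(N(s))J_{s,n},\qquad\Sigma_2=Q(N(n))\sum_{s\le n}\frac{J_{s,n}}{Q(N(s))}.$$
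By (5) and (9), $\mathbb E[\Sigma_1;N(n)\in\mathcal T]\le C\sqrt m$. By (6), $\mathbb E[\Sigma_2]\le n$. The Cauchy–Schwarz inequality gives
$$Q(N(n))\Big(\sum_{s\le n}\sqrt{v_s}\,J_{s,n}\Big)^2\le\Sigma_1\Sigma_2.$$
On the event in (b), the squared sum is at least $cnm$. So $Q(N(n))\le C/\sqrt m$ with probability at least $1-4\delta$. Conditioning on $\mathcal S$ and $N'$, we obtain
$$\mathbb P(D(n)\le y)\le4\delta+C(2y+1)/\sqrt m.$$
Since $\delta$ is arbitrary, (ii) follows. □

It remains to prove Proposition 2. It suffices to do so with an absolute multiple of $\delta$ in place of $\delta$.

### 4.1. A Change of Measure

Define the contrasts $\xi_k(i)=\sqrt{i/(i+1)}\,(X_k(i+1)-\widehat\mu_k(i))$, which are iid standard normal. Let $\mathcal I_r$ be generated by $Y=X_1(1)-X_2(1)$ and the $\xi_k(i)$ with $i<r_k$. Let $\mathcal G_t\subset\mathcal H_t$ be generated by $Y$ and by the plays and contrasts through time $t$. Put
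$$\zeta(r)=z(r)-\Delta\sqrt{h(r)},\qquad L(r)=\sqrt{h(r)}\,e^{-\zeta(r)^2/2},\qquad L_t=L(N(t)).$$
Under $\bar{\mathbb P}$, let $Y$ and the family of contrasts keep their laws but be independent of each other.

**Lemma 2.** *For finite $\mathcal G$-stopping times $\sigma\le\tau$ and $\mathcal G_\tau$-measurable $\Psi\ge0$,*
$$\mathbb E[\Psi\mid\mathcal G_\sigma]=\bar{\mathbb E}[\Psi L_\tau\mid\mathcal G_\sigma]/L_\sigma.\tag{10}$$
*On the event $\{N(t)=r,\ k_t=k\}$, with $\eta=h(r)/(r_k(r_k+1))$ and $b\ge0$,*
$$\bar{\mathbb E}\big[\rho_te^{-b\xi_k(r_k)-b^2/2}\mid\mathcal G_t,k_t\big]=\frac{\Phi(z_k(r)-b\sqrt\eta)}{\Phi(z_k(r))}\le e^{-b\sqrt\eta\,\lambda(z_k(r))}.\tag{11}$$
*In particular, taking $b=0$, Lemma 1 applies under $\bar{\mathbb P}$, and $J_{s,t}$ is a $\bar{\mathbb P}$-martingale in $t$.*

*Proof of Lemma 2.* We have $\widehat\mu_k(i+1)-\widehat\mu_k(i)=\xi_k(i)/\sqrt{i(i+1)}$. So $\widehat\mu_1(r_1)-\widehat\mu_2(r_2)$ equals $Y$ plus a linear combination of the contrasts in $\mathcal I_r$. Under $\mathbb P$, it is $N(\Delta,1/h(r))$ and independent of those contrasts. Hence $d\mathbb P/d\bar{\mathbb P}=L(r)/L(o)$ on $\mathcal I_r$. Summing over paths gives (10).

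Since $\eta=1-h(r)/h(r+e_k)$, we also have
$$z_k(r+e_k)=\big(z_k(r)+\sqrt\eta\,\xi_k(r_k)\big)/\sqrt{1-\eta}.$$
The exponential factor in (11) shifts the mean of $\xi_k(r_k)$ to $-b$, which gives the equality. The inequality is the concavity of $\log\Phi$. □

Under either measure, both arms are played infinitely often. Otherwise $z(N(t))$ would converge to a finite limit, and both sampling probabilities would stay bounded below.

### 4.2. The Initial Phase

We may write $\widehat\mu_k(i)=\mu_k+\omega_k(i)$, where $\omega_k(x)=B_k(x)/x$ for independent standard Brownian motions $B_k$. We include these in $\mathcal S$. Define
$$\Gamma_j=2^{j/2}\sum_k\sup_{x\ge2^j}|\omega_k(x)|,\qquad j\in\mathbb Z.$$
This sequence is stationary by scaling, and has Gaussian tails by time inversion. Moreover,
$$|\zeta(r)|\le\sqrt2\,\Gamma_j\qquad\text{if }2^j\le\underline r\le2^{j+1}.\tag{12}$$

The next lemma is the heart of the proof. Lemma 1 and (10) alone give a bound of roughly the same size for the contribution of every dyadic scale. A small tilt of the contrasts makes these contributions summable.

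**Lemma 3.** *Given $A\ge1$ and $\delta>0$, there is $C_0$ with the following property. Let $M=2^\ell$, $\ell\ge1$, satisfy $\Delta^2M\le A$, and let $\tau$ be the first time that $\underline N(t)=M$. Then $\mathbb P(\tau>C_0M)\le2\delta$. Also, there are events $\Omega_0\in\mathcal S$ and $\Omega_1\in\mathcal G_\tau$, with $\Omega_0\subset\Omega_1$, such that*
$$\mathbb P(\Omega_0)\ge1-\delta,\qquad\mathbb E[V_\tau;\Omega_1]\le C_0\sqrt M,\qquad L_\tau\ge\sqrt M/C_0\ \text{ on }\Omega_1.$$

*Proof of Lemma 3.* Let $\tau_j$ be the first time that $\underline N(t)=2^j$. Epoch $j$ is the interval $[\tau_j,\tau_{j+1})$, and we write $d=\ell-j$.

*The event $\Omega_0$.* Choose $a$ so that, with probability at least $1-\delta/2$, the following hold for every $0\le j\le\ell$:

- $\Gamma_j^2\le a\log(2+d)$;
- $\Gamma_{j'}\le a$ for at least half of the indices $j'\in[j,\ell)$.

A union bound gives the first property. The maximal ergodic inequality, applied to $\Gamma_{\ell-1},\Gamma_{\ell-2},\dots$, gives the second. Put $c_0=\lambda(\sqrt2a+\sqrt A)/8$.

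For $i_0\ge2^j$, the sums $\sum_{i=i_0}^{M-1}\xi_k(i)/\sqrt i$ are distributed as a Brownian motion sampled at times at most $d$. So there is $C$ such that, with probability at least $1-\delta/2$,
$$\sum_k\max_{i_0\ge2^j}\Big|\sum_{i=i_0}^{M-1}\frac{\xi_k(i)}{\sqrt i}\Big|\le\frac{c_0d}4+C\qquad\text{for all }0\le j\le\ell.\tag{13}$$
Let $\Omega_0$ be the intersection of these two events.

*The tilt.* Put $\beta=c_0/4$ and $b_i=\beta/\sqrt i$. If arm $k$ is played at time $t$ with count $i=N_k(t)<M$, define, with $\eta$ as in (11),
$$w_t=b_i\sqrt\eta\,\lambda(z_k(N(t)))-b_i\xi_k(i)-b_i^2/2.$$
Otherwise put $w_t=0$. By (11), $\bar{\mathbb E}[\rho_te^{w_t}\mid\mathcal G_t]\le1$.

We bound the sum of the $w_t$ over $[\tau_j,\tau)$ on $\Omega_0$. In epoch $j'$, some arm is played at every count in $[2^{j'},2^{j'+1})$, and $b_i\sqrt\eta\ge\beta2^{-j'}/4$ at each such play. If $\Gamma_{j'}\le a$, then $|z|\le\sqrt2a+\sqrt A$ throughout the epoch. The first terms of the $w_t$ are non-negative, so they sum to at least $c_0\beta d$. The second terms are controlled by (13), and the third terms sum to at least $-\beta^2d$. Thus, with $\gamma=c_0^2/8$,
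$$\sum_{t=\tau_j}^{\tau-1}w_t\ge\gamma d-C\qquad\text{for all }0\le j\le\ell.\tag{14}$$
On $\Omega_0$ we also have
$$|\zeta(N(t))|,\ |z(N(t))|\le a_j:=\sqrt{2a\log(2+d)}+\sqrt A\tag{15}$$
throughout each epoch $j<\ell$, and at $t=\tau$ with $j=\ell$. Let $\Omega_1\in\mathcal G_\tau$ be the event that (14) and (15) hold. The bound on $L_\tau$ follows from (15).

*The length of an epoch.* While (15) holds, an arm with the smaller count is played with probability at least $\Phi(-a_j)$. Epoch $j$ contains at most $2^{j+1}$ such plays. So the expected number of its periods in which (15) holds is at most $2^{j+1}/\Phi(-a_j)$. Since $1/\Phi(-a_j)$ is bounded by a polynomial in $d$, we get $\mathbb E[\tau;\Omega_1]\le CM$. The bound on $\tau$ follows.

*The bound on $V_\tau$.* Cut epoch $j$ into windows $[\sigma,\sigma']$, where $\sigma=\tau_j+i2^j<\tau_{j+1}$ and $\sigma'=\min(\sigma+2^j,\tau_{j+1})$. Then
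$$V_\tau\le\sum_{\text{windows}}V_{\sigma,\sigma'}J_{\sigma',\tau}.$$
Call a window *live* if (15) holds on $[\tau_j,\sigma]$. This is decided by $\mathcal G_\sigma$, and every window is live on $\Omega_1$. By the previous paragraph, the expected number of live windows in epoch $j$ is at most $3/\Phi(-a_j)$. For a live window,
$$\bar{\mathbb E}[V_{\sigma,\sigma'}\mid\mathcal G_\sigma]\le2^{j/2},\qquad\bar{\mathbb E}[J_{\sigma',\tau};\Omega_1\mid\mathcal G_{\sigma'}]\le Ce^{-\gamma d},\qquad\frac{L_\tau}{L_\sigma}\le\sqrt{\frac{M}{2^{j-1}}}\,e^{a_j^2/2}.$$
The first bound is Lemma 1 with $T=\sigma+2^j$. For the second, apply optional stopping to $J_{\sigma',t}\exp(\sum_{\tau_{j+1}\le s<t}w_s)$ and use (14). The third follows from (15). By (10),
$$\mathbb E[V_\tau;\Omega_1]\le C\sqrt M\sum_{j<\ell}\frac{e^{a_j^2/2-\gamma d}}{\Phi(-a_j)}\le C\sqrt M.\qquad\square$$

### 4.3. Small Gaps

Suppose that arm $k$ is played at $r$. Write $h=h(r)$, $h'=h(r+e_k)$ and $\chi=X_k(r_k+1)-\mu_k$. Given $\mathcal H_t$ and $k_t$, the variable $\chi$ is standard normal. We have $h'-h=hh'/(r_k(r_k+1))\le h^2/r_k^2$ and
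$$G:=z_k(r+e_k)-z_k(r)=\Big(\sqrt{h'/h}-1\Big)z_k(r)+\frac{\sqrt{h'}}{r_k+1}\big(\chi-\omega_k(r_k)\big).\tag{16}$$
Taylor's theorem gives
$$\log\rho_t=\lambda(z_k(r))\,G-\vartheta G^2/2\qquad\text{for some }\vartheta\in[0,1].\tag{17}$$

*Proof of Proposition 2 when $n\Delta^2\le A$, for any fixed $A\ge1$.* Here $n/A\le m\le n$. Apply Lemma 3 with $M$ the largest power of two satisfying $C_0M\le n/2$. Let $\mathcal T=\{r:|r|=n,\ \underline r\ge M\}$ on $\Omega_0$, and let $\mathcal T$ be empty otherwise. Then $\mathbb P(N(n)\in\mathcal T)\ge1-3\delta$. By (10), Lemma 1 and $L_n\le\sqrt n$,
$$\mathbb E[V_n;\,N(n)\in\mathcal T]\le\mathbb E\Big[\frac{\sqrt n}{L_\tau}\sqrt{V_\tau^2+n}\,;\ \Omega_1,\ \tau\le n\Big]\le C\sqrt n.$$
This proves (a).

On $\Omega_0\cap\{\tau\le n/2\}$, every site visited during $[n/2,n]$ satisfies $\underline r\ge n/C$ and $|\omega_k(r_k)|\le C/\sqrt n$. At such sites $|z|\le C$, so $v\ge c$, and (16)–(17) give
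$$\big|\mathbb E[\log\rho_t\mid\mathcal H_t]\big|+\mathbb E[(\log\rho_t)^2\mid\mathcal H_t]\le C/n.\tag{18}$$
Stop the partial sums of $\log\rho_t$, $t\ge n/2$, at the first site violating these conditions. Doob's inequality then gives (b). □

Appendix A proves Proposition 2 when $n\Delta^2$ exceeds a threshold depending only on $\delta$. The two cases together cover all gaps.

## 5. Applications to the Stochastic ODE

### 5.1. Uniqueness from Time Zero

Fix $\Delta_*\in\mathbb R$. For $x\in(0,\infty)^2$, put
$$\bar\zeta(x)=\sqrt{h(x)}\Big(\frac{B_1(x_1)}{x_1}-\frac{B_2(x_2)}{x_2}\Big),\qquad\bar p(x)=\Phi\big(\bar\zeta(x)+\Delta_*\sqrt{h(x)}\big).$$
With unit reward variance, the stochastic ODE corresponding to Theorems 6 and 8 of Fan and Glynn (2023) is
$$\dot R_1(t)=\bar p(R(t)),\qquad R_1(t)+R_2(t)=t,\qquad R(t)\in(0,\infty)^2.\tag{19}$$
For a fixed path of $B$, a solution is any $C^1$ curve satisfying (19). Let $\mathrm{osc}_\varepsilon(t)$ be the supremum of $|R_1(t)-\widetilde R_1(t)|$ over all pairs of solutions on $[\varepsilon,1]$, with arbitrary initial allocations.

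**Theorem 3.** *(i) For every $\delta>0$ there is $C$, independent of $\Delta_*$, such that $\mathbb P(\mathrm{osc}_\varepsilon(t)>C\sqrt{\varepsilon t})\le\delta$ for all $0<\varepsilon<t\le1$.*

*(ii) Almost surely, $\sup_t\mathrm{osc}_\varepsilon(t)\to0$ as $\varepsilon\downarrow0$, and (19) has exactly one solution on $(0,1]$.*

*Proof of Theorem 3.* For (i), scaling allows us to take $t=1$. We trap all solutions between two perturbed discrete runs. Use the stacks
$$X_k(i)=\mu_k+\sqrt n\,\big(B_k(i/n)-B_k((i-1)/n)\big),\qquad\Delta=\Delta_*/\sqrt n,$$
for which $p_1(r)=\bar p(r/n)$ and $\zeta(r)=\bar\zeta(r/n)$.

Let $u(r)$ be the mean of $N_1(n)$ given $B$, for a run started at $r$. Put $W(r)=u(r+e_1)-u(r+e_2)$, so that $W=1$ on $|r|=n-1$. For smaller $|r|$, comparing both terms with $u(r+e_1+e_2)$ gives
$$W(r)=\sum_kp_k(r+e_k)W(r+e_k).$$
So $W(r)\ge0$ is the mean of $J_{|r|,n-1}$ given $B$, for a run started at $r$. Lemma 2, applied to that run, gives
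$$\mathbb E[W(r)\mid\mathcal I_r]\le\sqrt n/L(r).\tag{20}$$

By (12), scaling and a union bound, there is $a$, independent of $\varepsilon$, such that the event
$$\Omega=\Big\{\bar\zeta(x)^2\le a\log\big(2+|\log(\underline x/\varepsilon)|\big)\ \text{for all }x\Big\}\tag{21}$$
has probability at least $1-\delta/2$. Whether this inequality holds at $x=r/n$ is decided by $\mathcal I_r$. When it does, the right side of (20) is at most
$$C\,\underline x^{-1/2}\max(\varepsilon/\underline x,\ \underline x/\varepsilon)^{1/4}.\tag{22}$$

Fix $0<b<\varepsilon/2$ and $\alpha>0$, and put $s=\lfloor\varepsilon n\rfloor$. Start runs $N^+$ and $N^-$ at time $s$ with $N_2^+(s)=N_1^-(s)=\lfloor bn/2\rfloor$. Let them play arm 1 with probabilities $p_1\pm\alpha$, truncated to $[0,1]$. Given $B$, the drift of $u$ along either run is at most $\alpha W$ in absolute value. Hence
$$\mathbb E[N_1^+(n)-N_1^-(n)\mid B]\le\sum_{|r|=s-1,\ r\ge o}W(r)+\alpha\sum_\pm\sum_{s\le|r|<n}\mathbb P(N^\pm(|r|)=r\mid B)\,W(r).$$
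The probabilities on the right are $\mathcal I_r$-measurable. Using (20), (22) and $\int_0^\varepsilon\varepsilon^{1/4}x^{-3/4}dx=4\sqrt\varepsilon$, we obtain
$$n^{-1}\mathbb E[N_1^+(n)-N_1^-(n);\,\Omega]\le C\sqrt\varepsilon+C_{b,\varepsilon}\,\alpha.\tag{23}$$

Now fix $B$ and let $n\to\infty$. The paths $N^\pm(\lfloor nt\rfloor)/n$ are tight, their martingale parts vanish by Doob's inequality, and $\bar p$ is continuous. So their limit points solve (19) with the truncations of $\bar p\pm\alpha$ in place of $\bar p$. Because $0<\bar p<1$, these are strict supersolutions and subsolutions. They therefore enclose every solution with $R_1(\varepsilon)\in[b,\varepsilon-b]$, since a first contact is impossible.

The diameter at time 1 of this family of solutions is upper semicontinuous in $B$, by the Arzelà–Ascoli theorem, and hence measurable. By Fatou's lemma, its expectation on $\Omega$ is at most the right side of (23). Letting $\alpha\downarrow0$ and then $b\downarrow0$ gives $\mathbb E[\mathrm{osc}_\varepsilon(1);\Omega]\le C\sqrt\varepsilon$, which proves (i).

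For (ii), $\mathrm{osc}_\varepsilon(t)$ decreases as $\varepsilon\downarrow0$, because restrictions of solutions are solutions. By (i), its limit is zero almost surely for all rational $t$. Solutions are 1-Lipschitz and bounded by $t$, so the convergence is uniform. Uniqueness follows.

For existence, the bound in (21) with $\varepsilon=1$ holds almost surely for some random $a$. So $\min(\bar p,1-\bar p)(x)\ge c\sqrt{\underline x}$ on $|x|\le1$, for a random $c>0$. Solutions on $[\varepsilon,1]$ exist by Peano's theorem, and they satisfy $\underline R(t)\ge c^2(t-\varepsilon)^2/4$. A subsequential limit as $\varepsilon\downarrow0$ solves (19) on $(0,1]$. □

### 5.2. A Pathwise Invariance Principle

Consider any sequence of stacks, possibly non-normal or dependent, with centerings $\mu_k^n$ such that $\sqrt n(\mu_1^n-\mu_2^n)\to\Delta_*$. Assume that the processes $Z_k^n(x)=n^{-1/2}\sum_{i\le nx}(X_k(i)-\mu_k^n)$ converge jointly in law to $B$.

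For an arbitrary algorithm, let $P_t$ be its probability of playing arm 1, given the stacks and its past plays. Call the algorithm *asymptotically normal after $\varepsilon n$* if $n/\underline N(\lfloor\varepsilon n\rfloor)$ is tight and, with $z$ as in (8),
$$\frac1n\sum_{\varepsilon n\le t<n}\big|P_t-\Phi(z(N(t)))\big|\to0\quad\text{in probability}.\tag{24}$$
This is the type of approximation that Fan and Glynn (2023, Sections 6.1 and 6.3) give for general posteriors and for the bootstrap. They conclude that the limits have the same law. In fact, the allocations themselves agree.

**Corollary 1.** *Suppose that two algorithms, both asymptotically normal after $\varepsilon n$, are run on the same stacks. Then for $y>\varepsilon$,*
$$\limsup_{n\to\infty}\mathbb P\Big(\max_{t\le n}|N_1(t)-N_1'(t)|\ge yn\Big)\le\mathbb P\Big(\sup_t\mathrm{osc}_\varepsilon(t)\ge y\Big).$$
*The right side does not depend on the algorithms or their initial allocations, and it tends to zero as $\varepsilon\downarrow0$.*

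*Proof of Corollary 1.* The process $Z^n$ and the two rescaled allocations are jointly tight. Let $(B,R,\widetilde R)$ be a limit point. The tightness assumption places $R(\varepsilon)$ and $\widetilde R(\varepsilon)$ in $(0,\infty)^2$. By Doob's inequality, (24) and the Continuous Mapping Theorem, both curves solve (19) on $[\varepsilon,1]$ for the same $B$. Before time $\varepsilon$, they differ by at most $\varepsilon$. The claim follows from the portmanteau theorem and Theorem 3. □

## Appendix A: Estimates for Large Gaps

Here $m=\Delta^{-2}\ge1$, and $\nu=n/m$ is large. Given $\delta$, we first choose a large $A$ and then a threshold for $\nu$. Let $M$ be the power of two in $[Am,2Am)$. Take $\tau,\Omega_0,\Omega_1$ and $C_0$ from Lemma 3, with $2A$ in place of $A$.

Call a count $i$ of arm $k$ *good* if $i\ge M$ and $|\omega_k(i)|\le\Delta(m/i)^{1/3}$. A site is good if both of its counts are. Let $\Omega_2$ be the event that all counts $i\ge M$ are good. By scaling and the law of the iterated logarithm, $\mathbb P(\Omega_2)\ge1-\delta$ for large $A$.

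Below, $o(\cdot)$ refers to $A\to\infty$, uniformly over good sites and $\Delta\le1$. At a good site, $z=\Delta\sqrt h\,(1+o(1))$ and $h\ge Am/2$. So for large $A$,
$$p_1\ge1/2,\qquad\max(p_2,\lambda(z))\le e^{-h/(4m)}.\tag{25}$$
If $\mu_1$ were known, the probability of playing arm 2 at count $y$ would be
$$q(y)=\Phi(-\bar z(y)),\qquad\bar z(y)=\sqrt y\,(\Delta-\omega_2(y)).$$
At good counts, $q(y)\ge e^{-y/m}$. Write $q_t=q(N_2(t))$.

**Lemma 4.** *At a good site $r$, put $x=r_1/|r|$. For $|\alpha|,|\beta|\le2$,*
$$\mathbb E\Big[\Big(\frac{p_2(r+e_2)}{p_2(r)}\Big)^\alpha\Big(\frac{q(r_2+1)}{q(r_2)}\Big)^\beta\Bigm|\mathcal F_r\Big]=\exp\Big(\frac{\Delta^2}2\big[(\alpha x+\beta)^2-\alpha x^2-\beta+o(1)\big]\Big).\tag{26}$$
*For $\alpha=0$, only the count $r_2$ needs to be good. Moreover, there is an absolute constant $C_1$ such that, for large $A$, the process $g_t=q_t^{-3/2}\exp\big(C_1(m/N_1(t))^{1/3}\big)$ satisfies*
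$$\mathbb E[\rho_t^2g_{t+1}\mid\mathcal H_t]\le g_t\qquad\text{whenever }N(t)\text{ is good}.\tag{27}$$

*Proof of Lemma 4.* For a play of arm 2, we have $h=xr_2$ and $h'-h=x^2(1+o(1))$. So (16) gives
$$G=h^{-1/2}\big[(x+o(1))\chi-x^2\Delta/2+o(\Delta)\big],$$
where the error terms are $\mathcal F_r$-measurable. Also $\lambda(-z)=\Delta\sqrt h\,(1+o(1))$ and $1/h=o(\Delta^2)$. By (17),
$$\log\frac{p_2(r+e_2)}{p_2(r)}=(x+o(1))\Delta\chi-\frac{x^2\Delta^2}2+\mathcal E,\qquad|\mathcal E|\le o(\Delta^2)(1+\chi^2),\tag{28}$$
and the coefficient of $\chi$ is $\mathcal F_r$-measurable. The same computation with $h=r_2$ and $\omega_1=0$ gives (28) for $\log(q(r_2+1)/q(r_2))$, with $x=1$. Gaussian integration yields (26).

Put $\iota=\Delta^2(m/r_1)^{4/3}$. For a play of arm 1, (16) shows that $G$ is conditionally normal, with absolute mean and variance at most $C(h/m)^{3/2}\iota$. Since $\rho_t\le e^{\lambda(z)G}$, (25) bounds the conditional mean of $\rho_t^2$ by $e^{C\iota}$. The play also multiplies $g_t$ by at most $e^{-C_1\iota/8}$.

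For a play of arm 2, take $\alpha=2$ and $\beta=-3/2$ in (26). The bracket becomes $2x^2-6x+15/4+o(1)$, which is negative for $x\ge0.95$ and always at most 4. If $x<0.95$, then $h\ge r_1/20$, so $p_2\Delta^2\le C\iota$ by (25). Altogether, with an absolute constant $C$,
$$\mathbb E[\rho_t^2g_{t+1}\mid\mathcal H_t]/g_t\le p_1e^{(C-C_1/8)\iota}+p_2+C\iota.$$
Since $p_1\ge1/2$ and $\iota\le A^{-4/3}$, this is at most 1 when $C_1$, and then $A$, are large enough. □

With $\alpha=0$ and $\beta=1/2$ or $-1$, (26) shows that at good counts, conditionally on the first $y$ rewards of arm 2,
$$\mathbb E\big[\sqrt{q(y+1)}\big]\le e^{-\Delta^2/9}\sqrt{q(y)},\qquad\mathbb E[1/q(y+1)]\le(1+C\Delta^2)/q(y).\tag{29}$$

**Lemma 5.** *There is $\kappa$ such that, for large $\nu$, the event $\Omega_2$ and the following hold together with probability at least $1-6\delta$:*

*(i) for $n/2\le t\le n$, the site $N(t)$ is good, $N_1(t)\ge n/4$, and $q_t/2\le p_2(N(t))\le2q_t$;*

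*(ii) $q(y)\ge1/(\kappa\nu)$ for $M\le y\le N_2(n)$;*

*(iii) $q(y)\le\kappa/\nu$ for all $y\ge N_2(\lceil n/2\rceil)$.*

*Proof of Lemma 5.* By (25), $p_2\le e^{-r_1/(8m)}+e^{-r_2/(8m)}$ at good sites. The expected time spent at good sites with a given $r_1$ is at most 2. So, before a fixed time $T$, the expected number of plays of arm 2 at good sites with $r_2\ge8m\log(T/m)$ is at most $17m$.

Apply this with $T=T_1:=\lceil m\nu^{1/20}\rceil$ and with $T=n$. For large $\nu$, with probability at least $1-4\delta$, the event $\Omega_2$ holds and
$$\tau\le C_0M\le T_1,\qquad N_2(T_1)\le m\log\nu,\qquad N_2(n)\le10m\log\nu.\tag{30}$$
On this event, $q(y)\ge1/\nu$ for $M\le y\le N_2(T_1)$. For $T_1\le t\le n$, we have $N_1(t)\ge t/2$. At these times $z$ and $\bar z$ are $O(\sqrt{\log\nu})$ and differ by $O(\nu^{-1/60}\log^{3/2}\nu)$. So $p_2(N(t))/q_t\in[1/2,2]$ for large $\nu$, which gives (i).

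Let $\theta$ be the first time $t\ge T_1$ at which the site is not good or this ratio leaves $[1/2,2]$. On the event just described, $\theta>n$. Before $\theta$, (29) shows that $1/q_t$ has drift at most $C\Delta^2$. So $1/q_t+C\Delta^2(n-t)$, stopped at $\theta\wedge n$, is a non-negative supermartingale from time $T_1$. It starts below $(C+1)\nu$ when $q_{T_1}\ge1/\nu$. The maximal inequality gives (ii) outside a further event of probability $\delta$.

Next put $u_t=\mathbb E[\sqrt{q_t};\,\theta>t]$. By (29), the bound $p_2\ge q_t/2$ and Jensen's inequality,
$$u_{t+1}\le u_t-c\Delta^2u_t^3.$$
So $u_t^{-2}$ grows by at least $2c\Delta^2$ per step, and $u_{\lceil n/2\rceil}\le C\nu^{-1/2}$. Given $\mathcal H_{\lceil n/2\rceil}$, the unused rewards of arm 2 are still iid. By (29), $\sqrt{q(y)}$ is then a supermartingale in $y\ge N_2(\lceil n/2\rceil)$, up to the first count that is not good. The maximal inequality gives (iii) outside a further event of probability $\delta$. □

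*Proof of Proposition 2 for large $\nu$.* On $\Omega_0\cap\Omega_2$, let $\mathcal T$ consist of the sites with $|r|=n$ such that
$$\underline r\ge M,\qquad\min_{M\le y\le r_2}q(y)\ge\frac1{\kappa\nu},\qquad\sup_{y\ge r_2}q(y)\le\frac\kappa\nu.$$
Otherwise let $\mathcal T$ be empty. These sites are consecutive, and $\mathbb P(N(n)\in\mathcal T)\ge1-7\delta$ by Lemma 5.

Let $\sigma$ be the first time $t\ge\tau$ at which the site is not good or $q_t<1/(\kappa\nu)$. If $N(n)\in\mathcal T$, then $\Omega_1$ holds, $\tau\le n<\sigma$, and $q_n\le\kappa/\nu$. On $\{\tau\le n\}$,
$$V_n^2=V_\tau^2J_{\tau,n}^2+\sum_{\tau<s\le n}v_sJ_{s,n}^2.$$
Applying (27) to each term, and using $v\le p_2$, we obtain
$$\mathbb E[V_n^2q_n^{-3/2};\,\sigma>n\mid\mathcal H_\tau]\le C(\kappa\nu)^{3/2}V_\tau^2+C\,\mathbb E\Big[\sum_{\tau\le s<\sigma}\mathbf 1\{k_s=2\}\,q_s^{-3/2}\Bigm|\mathcal H_\tau\Big].\tag{31}$$

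The last sum has at most one term for each count of arm 2. Consider the counts $y\ge N_2(\tau)$ that precede the first count that is not good. Starting from the first of them with $q(y)\in[u,2u)$, (29) bounds the expected sum of the $\sqrt{q(y)}$ by $Cm\sqrt u$. So the expected number of them with $q(y)\in[u,2u)$ is at most $Cm$. Summing over $u=2^i/(\kappa\nu)$, $i\ge0$, bounds the last term of (31) by $Cm(\kappa\nu)^{3/2}$. Hence, on $\{\tau\le n\}$,
$$\mathbb E[V_n^2;\,\sigma>n,\ q_n\le\kappa/\nu\mid\mathcal H_\tau]\le C\kappa^3(V_\tau^2+m).$$
Conditional Jensen's inequality and Lemma 3 now give
$$\mathbb E[V_n;\,N(n)\in\mathcal T]\le C\,\mathbb E[V_\tau+\sqrt m;\,\Omega_1]\le C\sqrt m,$$
which proves (a).

For (b), Lemma 5 gives $v_s\ge1/(4\kappa\nu)$ on $[n/2,n]$. It also shows that the sites visited during this interval are good, with $r_1\ge n/4$ and $p_2\le2\kappa m/n$. We check (18) at any such site.

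For a play of arm 2, (28) shows that $\log\rho_t$ has conditional mean and second moment $O(1/m)$, and this play has probability $O(m/n)$. For a play of arm 1, (16) gives $\mathbb E[G^2]\le C/r_1$ and $\mathbb E[G^4]\le C/r_1^2$. The proof of Lemma 4 gives $\lambda(z)|\mathbb E[G]|\le C\iota\le C/r_1$. So (18) follows from (17). Stopping and applying Doob's inequality, as in Section 4.3, proves (b). □
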